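# Single-User Scheduling for UAV-Assisted Federated Learning: The Optimal Error on Commuting Quadratics Is $N^{-\Theta(\log N)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurate federated learning (FL) can be at the end of an unmanned aerial vehicle (UAV) mission when user participation is planned before take-off, without knowledge of the local losses. We consider unmodified federated averaging with a constant learning rate, exact gradients, and heterogeneous quadratic losses with commuting Hessians. When one user participates in each of $N$ slots, we prove that the best worst-case error is $\exp(-\Theta(\ln^2N))$, for any fixed numbers of users and local updates. The schedule that attains this rate is deliberately unbalanced: its participation counts trace one deterministic path that imitates the distribution of a random walk. In contrast, with two or more local updates, requiring two users per slot raises the optimal error to $\Theta(\ln N/N)$, however the data volumes are chosen. Balanced schedules, and single-user schedules on non-commuting Hessians, are also limited to polynomial rates.

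## I. Introduction

Federated learning trains a shared model by averaging models that users update locally [1]. When the server is a UAV, participation must be planned together with the flight, and only the model at the end of the mission matters.

Fu and Ku [2] formulate such a plan. They choose binary participation variables and fixed data volumes, require at least $a_{min}$ users per slot, and simulate $a_{min}=2$. Their accuracy bound depends on the schedule only through sums of squared aggregation weights. It therefore ranks single-user schedules last and does not distinguish among them. This suggests a question: *what terminal accuracy can a planned single-user schedule reach, and what does the requirement $a_{min}\ge2$ cost?*

Existing results suggest an error of order about $1/N$ in distance after $N$ slots. Client drift limits full participation to this order [3], [4]. Sequential FL has polynomial rates under reshuffling [5]. The lower bounds in [6] and [7] give order $1/N$ for every sequence of permutations, already on diagonal quadratics, but do not cover other orders. Exponential convergence is possible in one dimension [6], but the permutations then depend on the losses. Control variates [3], extrapolation [4], and momentum with symmetric orderings [8] improve the accuracy by changing the algorithm. The closest loss-independent result known to us is Güntürk's superpolynomially accurate solution of Konyagin's fair duel problem [9]. In our terms it treats two users with *equal* curvature, for which there is no drift bias.

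This paper shows that a loss-independent order alone removes the error to every polynomial order, for unknown and unequal curvatures. We determine the optimal rate up to the constant in the exponent. The design combines a convex relaxation with the error feedback of sigma-delta quantization, as used in [9]. The converse compares high moments, an idea familiar from lower bounds for equal-weight quadrature [10], [11].

## II. System Model and Problem Formulation

### A. System Model

A UAV serves $K\ge2$ users (UEs) over $N\ge2$ aggregation slots. A *schedule* consists of a learning rate $0<\eta\le1/(2L)$, with $L$ the smoothness constant below, data volumes $D_k>0$, and participation variables $a_k[n]\in\{0,1\}$. Every slot has at least one participant. The aggregation weights are
$$\bar D_k[n]=\frac{a_k[n]D_k}{\sum_ja_j[n]D_j}.$$
A *single-UE schedule* has exactly one participant per slot.

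In the uplink of [2], a model of size $\mathcal Q$ is sent in time $t^{cm}$ over bandwidth $W$, with interference treated as noise. If $\mathcal Q\ge Wt^{cm}$, each participant needs a signal-to-interference-plus-noise ratio of at least one. Only single-UE schedules are then feasible.

### B. FL Model

In slot $n$, each participant makes $I\ge1$ gradient steps of size $\eta$ on its loss $f_k$, starting from $\mathbf w[n-1]$. The UAV averages the results with weights $\bar D_k[n]$ to obtain $\mathbf w[n]$. Let $\mathbf w^*$ minimize $f_G=\sum_kf_k$.

**Assumption 1** (Commuting quadratics). $f_k(\mathbf w)=\frac12(\mathbf w-\mathbf w_k^*)^TH_k(\mathbf w-\mathbf w_k^*)$, where the symmetric matrices $H_k$ commute and have spectra in $[\mu,L]$. Here $\mu>0$ and $\kappa=L/\mu>1$.

**Assumption 2** (Normalization). $\|\mathbf w_k^*-\mathbf w^*\|\le1$ for all $k$, and $\|\mathbf w[0]-\mathbf w^*\|\le1$.

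The *error* $\mathcal E$ of a schedule is the supremum of $\|\mathbf w[N]-\mathbf w^*\|$ over all such instances, in all dimensions. Identical losses of curvature $\mu$ give
$$\mathcal E\ge(1-\eta\mu)^{IN}\ge4^{-I\eta LN}.\tag{1}$$

**Remark 1.** With unbiased stochastic gradients, $\mathbb E\mathbf w[n]$ follows the same recursion. Our results then describe the bias, but not the variance.

**Remark 2.** We do not use the bound in [2, Theorem 1], which needs a further hypothesis on the schedule. If UE 1 is always selected, the model tends to $\mathbf w_1^*$, while that bound tends to $O(\eta)$.

### C. Path Model

Select one UE independently in each slot $n$, with probabilities $\bar D_k[n]$. Let $x_k(t)$ count the selections of UE $k$ in the *last* $t$ slots, interpolated linearly for $t\in[0,N]$. Single-UE schedules correspond exactly to deterministic lattice paths $x$ with steps $e_1,\dots,e_K$.

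The *reference walk* $X(t)$, $t\ge0$, starts at $0$. On each interval $(i/I,(i+1)/I)$, its velocity is an independent uniform choice among $e_1,\dots,e_K$. Define the imbalances
$$s(t)=\big(x_k(t)-t/K\big)_{k<K},\qquad S(t)=\big(X_k(t)-t/K\big)_{k<K},$$
and let $|\cdot|$ be the maximum norm. For $\lambda\in\mathbb C^K$ with all $\operatorname{Re}\lambda_k>0$, put
$$\pi_k=\mathbb E\int_0^N\lambda_ke^{-\lambda\cdot x}\,dx_k,\qquad \pi_k^*=\mathbb E\int_0^\infty\lambda_ke^{-\lambda\cdot X}\,dX_k,\qquad E_k=\pi_k-\pi_k^*.\tag{2}$$

**Lemma 1.** Let $\delta$ be the maximum of $|E_k(\lambda)|$ over $k$ and over all $\lambda_i=-I\ln(1-\eta h_i)$ with $h\in[\mu,L]^K$. Then $\delta\le\mathcal E\le2K\delta$.

**Lemma 2.** Let $\varsigma=(K-1)/(K^2I)$. The reference walk has the following properties.

1. $\varsigma(t-1)\le\mathbb ES_1(t)^2\le\varsigma t$, and $\mathbb Ee^{zS_k(t)}\le e^{z^2t/2}$ for real $z$. Moreover, $\Pr(|S(t)|>y)\le2Ke^{-y^2/(2t)}$ and $\mathbb ES_1(t)^{2j}\le(4jt)^j$.
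2. There is $C_0=C_0(K,I)$ such that, if $r\ge1$ and $t\ge C_0r^4$, every axis-parallel cube in $\{|s|\le\sqrt{2rt}\}$ of side at least $\sqrt t/(4Kr^2)$ contains $S(t)$ with probability at least $e^{-C_0r}$.

*Proof.* Both lemmas are proved in Appendix A. ∎

Thus an accurate schedule must reproduce averages over a random walk, including its spread of order $\sqrt t$.

### D. Problem Formulation

For fixed $K$, $I$ and $\kappa$, the design problem is
$$\textbf{(P1)}\qquad\mathcal E_N^{\rm opt}=\inf_{\eta,\mathbf a}\ \mathcal E\qquad\text{s.t. }\ \sum_ka_k[n]=1\ \text{ for all }n.$$

**Theorem 1.** There are $c,C>0$, depending only on $K,I,\kappa$, such that for all sufficiently large $N$,
$$e^{-C\ln^2N}\le\mathcal E_N^{\rm opt}\le e^{-c\ln^2N}.$$

*Proof.* See Appendix B. ∎

## III. Two-Phase Schedule Design

In this section and in Appendices A, C and D, constants depend only on $K$ and $I$. Let $q$ be the largest multiple of $K$ with $q^8\le N$, and set
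$$N_0=q^8,\qquad\eta=\frac1{ILq^7},\qquad B=q^6,\qquad\ell=q^5.$$
We design the path on $[0,N_0]$ and continue it arbitrarily. For $1\le j\le q^2$, define
$$J_j=[(j-1)B,jB],\qquad\sigma_j=\sqrt{rjB},\qquad\mathcal B_j=J_j\times\{|s|\le R\sigma_j\}.$$
The constant $R$ and the integer $r$, of order $\ln q$, are chosen below.

Let $\mathcal P$ be the space of pairs $\phi=(F,G)$ of polynomials in $(t,s)$ of total degree at most $r$, with values in $\mathbb R$ and $\mathbb R^{K-1}$, such that
$$F(t,0)=0,\qquad s\cdot G(t,s)=0.\tag{3}$$
Let $\|\phi\|_j$ be the largest modulus of a component on $\mathcal B_j$, and let $\|\cdot\|_j^*$ be the dual norm. We identify a path segment $\gamma$ with the functional
$$\gamma(\phi)=\int\big(F(t,s(t))+G(t,s(t))\cdot\dot s(t)\big)\,dt.$$
The target $\mathcal T_j(\phi)$ is the expectation of this integral for the reference walk on $J_j$.

Divide $J_j$ into $q$ intervals of length $\ell$. A *tour* is a lattice path on one such interval with $s=0$ at both ends and $|s|\le R\sigma_j+K+2$ throughout. Let $\Gamma_j$ be the finite set of concatenations of $q$ tours covering $J_j$.

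We use two classical inequalities [12] for a polynomial of degree at most $r$ that is bounded by one on a box. By *Markov's inequality*, its derivative along a side of length $d$ is at most $2r^2/d$ on the box. By *Chebyshev's inequality*, applied on lines through the center, it is at most $(y+\sqrt{y^2-1})^r\le(2y)^r$ on the box dilated by $y\ge1$. Since $\mathcal B_j$ lies in the threefold dilate of $\mathcal B_{j+1}$,
$$\|\cdot\|_{j+1}^*\le6^r\|\cdot\|_j^*.\tag{4}$$
For large $q$, enlarging $\mathcal B_j$ by $K+2$ in the $s$ directions at most doubles the supremum of such a polynomial. Each tour therefore has dual norm at most $2K\ell$.

### A. Phase I: Matching with Relaxed Participation

We first allow convex combinations of paths. These reach the target with a margin.

**Lemma 3.** There are constants $R\ge3$, $C_1$ and $c_1>0$ such that the following holds for all large $q$, all $1\le r\le c_1\ln q$ and all $j$. Every functional $\mathcal T$ on $\mathcal P$ with $\|\mathcal T-\mathcal T_j\|_j^*\le e^{-C_1r}B$ lies in $\operatorname{conv}\Gamma_j$.

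*Proof.* See Appendix C. ∎

### B. Phase II: Rounding with Error Feedback

The Shapley–Folkman lemma [13] states that each point of $\operatorname{conv}(A_1+\dots+A_q)\subset\mathbb R^m$ is a sum of points $y_i\in\operatorname{conv}A_i$, with $y_i\in A_i$ for all but at most $m$ indices. The set $\Gamma_j$ is a sum of $q$ sets of tours, and $\dim\mathcal P\le K(r+1)^K$. Hence each point of $\operatorname{conv}\Gamma_j$ is within dual distance
$$d_0=4K^2(r+1)^KB/q$$
of $\Gamma_j$. Fix $r=\lfloor c_2\ln q\rfloor$, with $0<c_2\le c_1$ so small that $6^rd_0\le e^{-C_1r}B$ for large $q$.

Start with the residual $\rho_0=0$. Suppose that $\|\rho_{j-1}\|_j^*\le e^{-C_1r}B$. By Lemma 3, $\mathcal T_j-\rho_{j-1}\in\operatorname{conv}\Gamma_j$. Round this point to $\gamma_j\in\Gamma_j$, so that
$$\rho_j:=\rho_{j-1}+\gamma_j-\mathcal T_j\quad\text{satisfies}\quad\|\rho_j\|_j^*\le d_0\le B.\tag{5}$$
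By (4), the hypothesis holds for the next block. Concatenating the $\gamma_j$ and reading the steps backwards gives the schedule.

**Theorem 2.** For $N$ large in terms of $K$ and $I$, this schedule satisfies
$$\mathcal E\le Ce^{-c\ln^2N}+CNe^{-N^{1/8}/(2\kappa)}.$$
The order of the UEs depends only on $K,I,N$. Each UE receives exactly $N_0/K$ of the last $N_0$ slots.

*Proof.* See Appendix D. ∎

## IV. Performance Comparison

### A. Multi-User and Balanced Participation

**Theorem 3.**

1. Let $I\ge2$. The infimum of $\mathcal E$ over all learning rates, data volumes and participation patterns with at least two UEs per slot is $\Theta(\ln N/N)$.
2. For fixed $b$, every single-UE schedule with $\max_t|s_1(t)|\le b$ has $\mathcal E=\Omega(\ln N/N)$.

*Proof.* See Appendix E. ∎

The second statement covers every sequence of permutations and is in line with [6], [7].

The loss gap is comparable to the squared distance. For $I\ge2$, the number of slots needed to guarantee $f_G(\mathbf w[N])-f_G(\mathbf w^*)\le\epsilon_G$ is therefore as follows.

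| Participation | Slots needed |
|---|---|
| At least two UEs per slot | $\Theta(\epsilon_G^{-1/2}\ln(1/\epsilon_G))$ |
| One UE per slot, balanced | $\Omega(\epsilon_G^{-1/2}\ln(1/\epsilon_G))$ |
| One UE per slot, optimal | $\exp\big(\Theta(\sqrt{\ln(1/\epsilon_G)})\big)$ |

The same orders hold for the mission energy whenever the energy per slot lies between two positive constants.

### B. Non-Commuting Hessians

**Theorem 4.** Let $\kappa>2$, and remove commutativity from Assumption 1. Then every single-UE schedule has error at least $c/N$, already in dimension two, where $c=c(K,I,\kappa)>0$.

*Proof.* See Appendix F. ∎

## V. Conclusion

On commuting quadratics, planned single-user participation has optimal error $N^{-\Theta(\log N)}$. With multiple local updates, a minimum of two participants raises it to $\Theta(\ln N/N)$. These results are asymptotic, and we have not optimized the constants or the cost of computing the schedule. The upper bound also applies under the constraint $a_{min}=1$. Whether mixing single-user and multi-user slots can improve on it for $I\ge2$ remains open.

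## Appendix A: Proof of Lemmas 1 and 2

*Lemma 1.* Consider scalar losses with curvatures $h_k$. The local updates of UE $k$ map $w$ to $e^{-\lambda_k}w+(1-e^{-\lambda_k})w_k^*$. Hence $w[N]$ is a convex combination of $w[0]$ and the $w_k^*$. The coefficient of $w_k^*$ is
$$\sum_n\bar D_k[n](1-e^{-\lambda_k})\prod_{m>n}\sum_i\bar D_i[m]e^{-\lambda_i}=\pi_k.$$
With $\bar h$ the mean curvature,
$$\pi_k^*=\sum_{i\ge0}(1-\eta\bar h)^i\,\frac{\eta h_k}K=\frac{h_k}{\sum_ih_i},$$
which is the coefficient of $w_k^*$ in $w^*$. Thus
$$w[N]-w^*=\sum_kE_k\,(w_k^*-w[0]).$$
Simultaneous diagonalization gives $\mathcal E\le2K\delta$. Taking $w_k^*=1$, with $w[0]$ and the other minimizers equal to zero, gives $\mathcal E\ge\delta$. ∎

*Lemma 2.* The coordinate $S_k(t)$ is a sum of independent centered increments. An increment of duration $\tau\le1/I$ has modulus at most $\tau$ and variance $\tau^2(K-1)/K^2$. This gives the variance bounds and, by Hoeffding's lemma, the exponential bound. The tail bound follows by Chernoff's method. Integrating the one-coordinate tail gives $\mathbb ES_1^{2j}\le2(2t)^jj!\le(4jt)^j$.

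For the second property, put $m=\lfloor It\rfloor$, so that $|S(t)-S(m/I)|\le1$. The vector $IX(m/I)$ is multinomial. Consider integers $n_k$ with sum $m$ whose imbalance $((n_k-m/K)/I)_{k<K}$ lies in the cube. They satisfy $|n_k-m/K|\le IK\sqrt{2rt}$ for all $k$, and so are positive when $C_0$ is large. By Stirling's formula, their probability is at least
$$cm^{-(K-1)/2}\exp\Big(-\frac Km\sum_k(n_k-m/K)^2\Big)\ge ct^{-(K-1)/2}e^{-Cr}.$$
After each face is moved inward by one, the cube still contains at least $(\sqrt t/(8Kr^2))^{K-1}$ such points. Summing over them and enlarging $C_0$ proves the claim. ∎

## Appendix B: Proof of Theorem 1

The upper bound follows from Theorem 2. For the lower bound, constants may depend on $K,I,\kappa$. Put $\Lambda=-I\ln(1-\eta L)$, so that $\eta L\le\Lambda\le I\ln2$. By convexity of $-\ln(1-y)$, we have $|E_k|\le\delta$ on $[\Lambda/\kappa,\Lambda]^K$.

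**Lemma 4.** For each compact set $\mathcal Z$ in the open right half-plane, there are $C,\theta>0$ such that every schedule satisfies $|E_k|\le C\delta^\theta$ on $(\Lambda\mathcal Z)^K$.

*Proof.* Choose an open disc $\mathcal D\supset\mathcal Z\cup[1/\kappa,1]$ whose closure lies in the half-plane. By (2), $E_k$ is holomorphic on $(\Lambda\mathcal D)^K$, where
$$|E_k|\le\frac{2|\lambda_k|}{\min_i\operatorname{Re}\lambda_i}\le C.$$
By the two-constants theorem [14], a holomorphic function bounded by $C$ on $\mathcal D$ and by $\delta\le C$ on $[1/\kappa,1]$ is bounded by $C^{1-\theta_0}\delta^{\theta_0}$ on $\mathcal Z$. Here $\theta_0>0$ depends only on these sets. Apply this in each variable in turn. ∎

For $\lambda=\nu\mathbf 1-z(e_1-\mathbf 1/K)$, we have $\lambda\cdot x=\nu t-zs_1$. Therefore
$$\sum_k\frac{E_k(\lambda)}{\lambda_k}=\mathbb E\int_0^Ne^{-\nu t+zs_1}dt-\mathbb E\int_0^\infty e^{-\nu t+zS_1}dt.\tag{B.1}$$

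*1) Moment comparison.* Fix a single-UE schedule, and define
$$m_j(\nu)=\int_0^Ne^{-\nu t}s_1^{2j}\,dt,\qquad m_j^*(\nu)=\int_0^\infty e^{-\nu t}\,\mathbb ES_1^{2j}\,dt.$$
Lemma 2 gives
$$m_j^*(\nu)\le\nu^{-1}(4j^2/\nu)^j.\tag{B.2}$$
If $C_0\nu j^3\le1$, it also gives $\Pr(S_1(t)\ge\sqrt{jt}/2)\ge e^{-C_0j}$ for $t\in[j/\nu,(j+1)/\nu]$. Integrating over this interval shows that $m_j^*(\nu)\ge2\nu^{-1}(\beta j^2/\nu)^j$, for some $\beta=\beta(K,I)\in(0,1)$.

Suppose that $|E_k|\le\delta'$ whenever all $|\lambda_i-\nu|\le\nu/2$. Cauchy's estimate for (B.1) on $|z|\le\nu/2$ yields
$$|m_j(\nu)-m_j^*(\nu)|\le\frac{2K\delta'}\nu\Big(\frac{16j^2}{\nu^2}\Big)^j.$$
Consequently, if $C_0\nu j^3\le1$ and $2K\delta'\le(\beta\nu/16)^j$, then
$$\nu^{-1}(\beta j^2/\nu)^j\le m_j(\nu)\le\nu^{-1}(5j^2/\nu)^j.\tag{B.3}$$

*2) Choice of scales.* Fix integers $M,A\ge2$ with $10e^{-M/2}\le\beta/8$ and $144M/A\le\beta/4$. For a small constant $\tau>0$, put
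$$\nu_0=\tau\Lambda,\qquad i=\lceil\ln(1/\nu_0)\rceil,\qquad j=Ai,\qquad\nu_1=AM\nu_0,\qquad t_0=i/\nu_0.$$
Choose $\tau$ so that $\nu_0\le1/e$ and $C_0\nu_1j^3\le1$ for every $\Lambda\le I\ln2$.

Apply Lemma 4 with $\mathcal Z$ the union of the three fixed discs $|\zeta-y|\le y/2$, where $y\in\{\tau,AM\tau/2,AM\tau\}$. Let $\delta'=C\delta^\theta$ be the resulting bound. We claim that
$$2K\delta'>(\beta\nu_0/16)^j.\tag{B.4}$$

*3) Proof of the claim.* If (B.4) fails, then (B.3) holds for the pairs $(i,\nu_0)$, $(j,\nu_1/2)$ and $(j,\nu_1)$.

Let $t\le\min(t_0,N)$. Since $s_1$ is 1-Lipschitz, integration over a unit interval containing $t$ gives
$$(|s_1(t)|-1)_+^{2i}\le e^{i+1}m_i(\nu_0)\le e^{3i}(5i^2/\nu_0)^i.$$
Thus $s_1(t)^2\le144i^2/\nu_0\le\beta j^2/(4\nu_1)$.

The times $t>t_0$ contribute at most $e^{-Mj/2}m_j(\nu_1/2)$ to $m_j(\nu_1)$, because $\nu_1t_0=Mj$. Adding the two ranges gives
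$$m_j(\nu_1)\le(4^{-j}+2\cdot8^{-j})\,\nu_1^{-1}(\beta j^2/\nu_1)^j.$$
This contradicts (B.3) and proves (B.4).

If $\eta L\ge1/N$, then $\nu_0\ge\tau/N$, and (B.4) gives $\mathcal E\ge\delta\ge e^{-C\ln^2N}$. If $\eta L<1/N$, then (1) gives $\mathcal E\ge4^{-I}$. ∎

## Appendix C: Proof of Lemma 3

By the separation theorem, it suffices to prove that
$$\Delta:=\frac1B\Big(\max_{\gamma\in\Gamma_j}\gamma(\phi)-\mathcal T_j(\phi)\Big)\ge e^{-C_1r}\qquad\text{whenever }\|\phi\|_j=1.$$
Write $\sigma=\sigma_j$, so that $q^3\le\sigma\le\sqrt r\,q^4$. Put
$$\alpha=\max_{\mathcal B_j}|F|,\qquad F_{\max}(t)=\max_{|s|\le R\sigma}F(t,s)\in[0,\alpha].$$
By Markov's inequality, the components of $\phi$ on $\mathcal B_j$ have $t$-derivatives at most $2r^2/B$ and $s$-derivatives at most $r^2/(R\sigma)$. Both bounds are at most $r^2q^{-3}$. Until $R$ is fixed in step 6, constants do not depend on $R$.

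*1) From curves to tours.* On a tour interval, let $\tilde s$ be piecewise linear and zero at both ends, with $|\tilde s|\le R\sigma$ and speed at most $K^{-2}$. The corresponding counts $\tilde x_1,\dots,\tilde x_K$ are strictly increasing, have sum $t$, and are integers at both ends.

Order unit steps by the times at which these counts reach integers, breaking ties arbitrarily. If the vertex $x(m)$ arises at time $t'$, then $\tilde x_k(t')-1\le x_k(m)\le\tilde x_k(t')$ for all $k$. Hence $0\le t'-m\le K$, and we obtain a tour with $|s-\tilde s|\le K+2$.

By integration by parts, the $G$-integrals of the tour and the curve differ by
$$\int\big(G(t,s)-G(t,\tilde s)\big)\cdot\dot s\,dt-\int(s-\tilde s)\cdot\frac d{dt}G(t,\tilde s)\,dt.$$
This difference and that of the $F$-integrals are $O(\ell r^2q^{-3})$. We may therefore use such curves in place of tours, at a total cost of $O(Br^2q^{-3})$.

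*2) Waiting at a maximum.* In each tour interval, move radially at speed $K^{-2}$ to a point that maximizes $F$ at the initial time, wait, and return radially. By (3), $G$ contributes nothing. Travel takes time at most $2K^2R\sigma$. While waiting, $F\ge F_{\max}(t)-4r^2/q$. Hence
$$\max_\gamma\gamma(\phi)\ge\int_{J_j}F_{\max}\,dt-CRr^2B/q.\tag{C.1}$$

*3) The reference walk.* For $t\in J_j$, let $Y=|S(t)|/(R\sigma)$. Lemma 2 shows that, for sufficiently large $R$,
$$\mathbb E[(2Y)^r;Y>1]\le\sum_{m\ge1}2K(2m+2)^re^{-R^2rm^2/2}\le e^{-R^2r/4}.$$
By Chebyshev's inequality, this bounds $\mathbb E[|F|;Y>1]$. It also shows that each first derivative of $G$ at $(t,S(t))$ has expected modulus at most $2r^2q^{-3}$.

On each step of the walk, $\dot S$ is centered and independent of the past. Freezing $G$ at the start of the step therefore gives zero mean, and the total freezing error is $O(Br^2q^{-3})$. Since $F_{\max}\ge0$,
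$$\mathcal T_j(\phi)\le\int_{J_j}F_{\max}\,dt-V+B\big(e^{-R^2r/4}+Cr^2q^{-3}\big),\tag{C.2}$$
where
$$V=\int_{J_j}\mathbb E\big[F_{\max}(t)-F(t,S(t));\,Y\le1\big]\,dt\ge0.$$

*4) A lower bound on $V$.* Let $\mathcal B'=[(j-\frac12)B,jB]\times\{|s|\le\sigma\}$. Its $R$-fold dilate contains $\mathcal B_j$, so
$$\alpha':=\max_{\mathcal B'}|F|\ge(2R)^{-r}\alpha.$$
Let $(t_0,s_0)$ attain this maximum. Since $F(t_0,0)=0$, we can label $0$ and $s_0$ as $s_+$ and $s_-$ in such a way that $F(t_0,s_+)-F(t_0,s_-)=\alpha'$.

Take $(t,s)\in\mathcal B'$ with $|t-t_0|\le B/(32r^2)$ and $|s-s_-|\le\sigma/(4Kr^2)$. Markov's inequality on $\mathcal B'$ gives
$$F_{\max}(t)-F(t,s)\ge F(t,s_+)-F(t,s)\ge\alpha'\big(1-\tfrac18-\tfrac18-\tfrac14\big)=\alpha'/2.$$
For these $t$ we have $\sqrt t\le\sigma\le\sqrt{2rt}$ and $t\ge B/2\ge C_0r^4$. The second part of Lemma 2 therefore applies, and
$$V\ge\frac B{32r^2}\cdot\frac{\alpha'}2\,e^{-C_0r}\ge B\alpha(C_2R)^{-r}.$$
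Put $\epsilon_0=e^{-R^2r/4}+CRr^2/q$. Combining (C.1) and (C.2) gives
$$\Delta\ge\alpha(C_2R)^{-r}-\epsilon_0.\tag{C.3}$$

*5) Circulating.* If $\alpha<1$, then $|G_k(t_0,u)|=1$ for some $k$ and some $(t_0,u)\in\mathcal B_j$. Choose $u'=u\pm\frac{R\sigma}{4r^2}e_k$ with $|u'|\le R\sigma$. For $t\in J_j$ with $|t-t_0|\le B/(8r^2)$, the function $G_k$ has constant sign and modulus at least $1/2$ on the segment $[u,u']$.

Traverse the triangle with vertices $0,u,u'$ at speed $K^{-2}$, oriented so that this segment contributes positively. The radial sides contribute zero to the $G$-integral, by (3). Each lap thus contributes at least $R\sigma/(8r^2)$ and takes time at most $3K^2R\sigma$.

Make as many full laps as possible in every tour interval inside the above time window, and stay at zero otherwise. These intervals have total length at least $B/(16r^2)$. The $G$-integral is then at least $c_3Br^{-4}$ for a constant $0<c_3\le1$, and the $F$-integral is at least $-B\alpha$. By (C.2),
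$$\Delta\ge c_3r^{-4}-2\alpha-\epsilon_0.\tag{C.4}$$

*6) Choice of constants.* Use (C.3) if $\alpha\ge c_3r^{-4}/4$, and (C.4) otherwise. In both cases $\Delta\ge(C_3R)^{-r}-\epsilon_0$, with $C_3$ independent of $R$.

Fix $R$ so large that also $e^{R^2/4}\ge4C_3R$. Then choose $c_1$ so that $CRr^2/q\le\frac14(C_3R)^{-r}$ for $r\le c_1\ln q$ and large $q$. It follows that $\Delta\ge\frac12(C_3R)^{-r}\ge e^{-C_1r}$ for a suitable $C_1$. ∎

## Appendix D: Proof of Theorem 2

Fix $k$ and $h\in[\mu,L]^K$. Then $q^{-7}/\kappa\le\lambda_i\le\varepsilon:=2q^{-7}$. In the coordinates $(t,s)$, write
$$\lambda\cdot x=\bar\lambda t+\zeta\cdot s,\qquad\lambda_k\,dx_k=b_0\,dt+b\cdot ds,$$
where $\bar\lambda$ is the mean of the $\lambda_i$. Each of $\bar\lambda,b_0,|\zeta|,|b|$ is at most $\varepsilon$.

*1) Removing an exact differential.* We integrate radially, as in the Poincaré lemma. Let $y=\zeta\cdot s$ and $\varphi(y)=(1-e^{-y})/y$, and put
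$$U(t,s)=b_0\int_0^te^{-\bar\lambda t'}dt'+e^{-\bar\lambda t}(b\cdot s)\varphi(y).$$
Using $e^{-y}=\varphi+y\varphi'$, we obtain
$$\lambda_ke^{-\lambda\cdot x}dx_k=dU+F\,dt+G\cdot ds,$$
where
$$F=e^{-\bar\lambda t}\varphi(y)\big(\bar\lambda\,b\cdot s-b_0y\big),\qquad G=e^{-\bar\lambda t}\varphi'(y)\big(yb-(b\cdot s)\zeta\big).$$
The pair $\phi=(F,G)$ is entire and satisfies (3).

On the simplex $\{x\ge0,\ \sum_ix_i=N_0\}$ we have $e^{-\lambda\cdot x}\le e^{-q/\kappa}$. The integrands in (2) are nonnegative and sum over $k$ to $-d(e^{-\lambda\cdot x})$. Hence times after $N_0$ contribute at most $e^{-q/\kappa}$ to each integral. Moreover, $\varphi(y)=\int_0^1e^{-\theta y}d\theta$ gives
$$|U(N_0,S(N_0))-U(N_0,0)|\le KN_0e^{-q/\kappa}.$$
Since $s(N_0)=0$, it follows that
$$|E_k|\le\Big|\sum_j(\gamma_j-\mathcal T_j)(\phi)\Big|+CNe^{-q/\kappa}.\tag{D.1}$$

*2) Polynomial approximation.* Let $\phi_j$ be the Taylor polynomial of $\phi$ of degree $r$ at $(jB,0)$. Each homogeneous part satisfies (3), so $\phi_j\in\mathcal P$.

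The $m$th Taylor coefficients of $\varphi$ and $\varphi'$ have modulus at most $1/m!$. With $u=t-jB$, the Taylor coefficients of each component of $\phi$ are therefore bounded in modulus by those of
$$Ce^{-\bar\lambda jB}\exp\Big(2\varepsilon\big(u+\textstyle\sum_is_i\big)\Big).\tag{D.2}$$
Evaluating this majorant at $q$ times the moduli of the variables gives, for all $(t,s)$,
$$|\phi-\phi_j|\le Cq^{-r}\exp\big(4(|u|+K|s|)/B\big).\tag{D.3}$$
The exponential factor is bounded along $\gamma_j$. Its expectation along the walk on $J_j$ is also bounded, by Lemma 2 and $N_0\le B^2$. Consequently,
$$|(\gamma_j-\mathcal T_j)(\phi-\phi_j)|\le CBq^{-r},\qquad\|\phi_j-\phi_{j+1}\|_j\le Cq^{-r}.$$

*3) Summation by parts.* By (5),
$$\sum_{j=1}^{q^2}(\gamma_j-\mathcal T_j)(\phi_j)=\sum_{j<q^2}\rho_j(\phi_j-\phi_{j+1})+\rho_{q^2}(\phi_{q^2}).$$
The sum on the right is $O(Nq^{-r})$. The last term is $O(Be^{-q/\kappa})$ by (D.2). Thus (D.1) and Lemma 1 give
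$$\mathcal E\le CN\big(q^{-r}+e^{-q/\kappa}\big).$$
Since $r=\lfloor c_2\ln q\rfloor$ and $q\ge N^{1/8}/2$, the stated bound follows. The choice of the $\gamma_j$ does not involve $\mu$ or $L$, and $s(N_0)=0$ gives the equal counts. ∎

## Appendix E: Proof of Theorem 3

Suppose that $|E_k|\le\delta'$ on $[\Lambda'/\kappa,\Lambda']^K$, for some small $\Lambda'>0$. Put $\nu=\Lambda'(1+1/\kappa)/2$ and $z=\Lambda'(1-1/\kappa)/2$. Take the second difference of (B.1) at $-z,0,z$. In the expansion of the walk term, the moments of order four and higher contribute at most $\nu^{-1}\sum_{j\ge2}(e^2\nu)^j=O(\nu)$, by (B.2). The variance bounds in Lemma 2 then give
$$Z:=\frac{2\nu^2}{z^2}\,\mathbb E\int_0^Ne^{-\nu t}\big(\cosh(zs_1)-1\big)\,dt=\varsigma+O(\nu+\delta'/\nu).\tag{E.1}$$

For the first statement, label the UEs so that $D_1$ is smallest. Then $\bar D_1[n]\le1/2$ in every slot. By independence of the selections,
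$$\mathbb Es_1(t)^2\ge\operatorname{Var}x_1(t)\ge\tfrac12\big(\mathbb Ex_1(t)-1\big).$$
At $\lambda=\nu\mathbf 1$ we have $\pi_1\ge1/K-\delta'$ and $e^{-\nu N}=-\sum_kE_k\le K\delta'$. Integration by parts gives
$$\nu^2\int_0^Ne^{-\nu t}\,\mathbb Ex_1\,dt\ge\pi_1-\nu Ne^{-\nu N}\ge\frac1K-\delta'-C\sqrt{\delta'}.$$
Since $\cosh y-1\ge y^2/2$, we obtain
$$Z\ge\frac1{2K}-O\big(\nu+\delta'+\sqrt{\delta'}\big).$$
However, $I\ge2$ implies $\varsigma\le\frac1{2K}-\frac1{2K^2}$.

For the second statement, $Z\le2b^2\nu$ when $\nu$ is small, while $\varsigma>0$.

In both cases, (E.1) forces $\delta'\ge c\Lambda'$ whenever $\Lambda'$ is at most a constant $\Lambda_0$. If $\Lambda\le\Lambda_0$, take $\Lambda'=\Lambda$. Otherwise take $\Lambda'=\Lambda_0$ and apply Lemma 4 with $\mathcal Z=[\Lambda_0/(\kappa I\ln2),1]$, which gives $\delta\ge c$. Thus $\mathcal E\ge c\eta L$ always. This proves the lower bounds if $\eta L\ge\ln N/(4IN)$. For smaller $\eta$, (1) gives $\mathcal E\ge N^{-1/2}$.

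For the matching upper bound, use full participation, equal data volumes and $\eta=\ln N/(I\mu N)$. The initial model has weight at most $1/N$. The weights $\pi_k$ are proportional to
$$1-(1-\eta h_k)^I=I\eta h_k\big(1+O(\eta L)\big).$$
Hence $\delta=O(\ln N/N)$. ∎

## Appendix F: Proof of Theorem 4

Let $\epsilon$ be the worst-case error in dimension two, and assume that $\epsilon\le1/2$. Put
$$h'=\tfrac12(\mu+L/2),\qquad\xi_0=h'-\mu,\qquad y=1-\eta h',\qquad h=\frac{1-y^2}\eta\in[h',2h'].$$
Let $g_1=1-1/K$ and $g_k=-1/K$ for $k>1$. Take $\mathbf w[0]=0$ and
$$\nabla f_k(\mathbf w)=\begin{pmatrix}h&\xi g_k\\ \xi g_k&h'\end{pmatrix}\mathbf w+\begin{pmatrix}0\\ \mu g_k\end{pmatrix}.$$
For real $|\xi|\le\xi_0$, the spectra lie in $[\mu,L]$, $\mathbf w^*=0$, and Assumption 2 holds.

Let $P(\xi)$ be the first coordinate of $\mathbf w[N]$. For complex $|\xi|\le\xi_0$, the linear part of each update has norm at most $1-\eta\mu$, and the constant part has norm at most $\eta\mu$. Hence $|P|\le1$ on this disc. The Taylor polynomial of $P$ of degree $m=\lceil\log_2(1/\epsilon)\rceil$ is therefore bounded by $2\epsilon$ on $[-\xi_0/2,\xi_0/2]$.

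Bernstein's inequality [12] states that a polynomial of degree $m$ bounded by one on $[-d,d]$ has derivative at most $m/d$ at zero. It gives $|P'(0)|\le4m\epsilon/\xi_0$.

After $i$ gradient steps, let $u_i$ be the second coordinate and $v_i$ the $\xi$-derivative of the first, both at $\xi=0$. If the next step uses UE $k$, then
$$u_{i+1}=yu_i-\eta\mu g_k,\qquad v_{i+1}=y^2v_i-\eta g_ku_i.$$
Thus $\psi_i=u_i^2-2\mu yv_i$ satisfies $\psi_0=0$ and $\psi_{i+1}=y^2\psi_i+\eta^2\mu^2g_k^2$. We have $g_k^2\ge K^{-2}$, and (1) gives $y^{2IN}\le\epsilon\le1/2$. Therefore
$$\frac{\eta L}{2K^2\kappa^2}\le\psi_{IN}\le\epsilon^2+2\mu|P'(0)|\le C\epsilon\ln(1/\epsilon).$$
Finally, (1) gives $\eta L\ge\ln(1/\epsilon)/(IN\ln4)$. Hence $\epsilon\ge c/N$. ∎
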